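# Exact rates for local moment estimators of the extreme value index when the threshold is chosen by block stability

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Local estimation; moment estimator; small ball probability; threshold selection.

*MSC 2020:* Primary 62G32; secondary 62G20, 60F17.

**Abstract.** The local moment estimator of Goegebeur, Guillou, & Osmann (2014) is asymptotically normal at suitable deterministic thresholds. In practice its threshold is taken from the block of estimates with the smallest standard deviation. We determine how far the theoretical rate extends to this practical version. We assume a Hall-type tail with index $\gamma\neq0$ and bias exponent $b$, a population plot without stationary points, and a deterministic undersmoothing bandwidth giving $\nu$ local observations on average. A well chosen threshold then gives an error of order $\nu^{-b/(2b+1)}$. For $\gamma\ne1$ and every $b>1$, the data driven error is instead asymptotic to an explicit nonzero multiple of $\nu^{-1/4}\sqrt{\ln\nu}$. The index $\gamma=1$ is an exception. There the faster rate is attained for $b>5/6$, and the limit is the value of a Gaussian process at its last stationary point, while consistency fails for $b<5/6$. If the orders of the three moments are raised by one, the same rule attains the faster rate for every $\gamma\neq0$ and $b>5/6$.

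## 1 INTRODUCTION

An estimator of the extreme value index can be used only after a threshold has been chosen, and its accuracy depends on that choice. For regression with random covariates, Goegebeur, Guillou, & Osmann (2014) constructed a kernel version of the moment estimator of Dekkers, Einmahl, & de Haan (1989); see also Stupfler (2013). Their Theorem 2 gives asymptotic normality at deterministic thresholds. Suppose that the neighborhood of the point of interest contains about $\nu$ observations, and that the bias at tail fraction $u$ is of order $u^b$. Balancing bias and variance then gives an error of order $\nu^{-b/(2b+1)}$, which is the classical optimal rate of Hall & Welsh (1984).

For their data driven simulations and their analysis of earthquakes, the same authors use a stability rule. The estimates are plotted against the number $k\le k_{\max}$ of exceedances, and the plot is cut into blocks of length $\lfloor\sqrt{k_{\max}}\rfloor$. The median of the least variable block is reported. Can their rate be extended to this estimator?

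We answer this question for Hall-type tails whose population plot has no stationary point, with a deterministic undersmoothing bandwidth. The answer depends on whether the plot is locally Brownian or differentiable. The Brownian part of the moment plot comes from the weighted count of exceedances. Its coefficient vanishes exactly at $\gamma=1$, a value which lies within the range reported for the earthquake data. This leads us to study also an estimator that does not use the count. The results are as follows.

| Moments used | Index | Inconsistent for | Error |
|---|---|---|---|
| $0,1,2$ | $\gamma\ne0,1$ | $b<1$ | exact order $\nu^{-1/4}\sqrt{\ln\nu}$ for $b>1$ |
| $0,1,2$ | $\gamma=1$ | $b<5/6$ | $O_{\mathbb P}(\nu^{-b/(2b+1)})$ for $b>5/6$ |
| $1,2,3$ | $\gamma\ne0$ | $b<5/6$, if $\gamma\ne1$ | $O_{\mathbb P}(\nu^{-b/(2b+1)})$ for $b>5/6$ |

Automatic stability rules were used earlier, for instance by Daouia, Florens, & Simar (2010), but we know of no published limit theory for this one. The closest theoretical work concerns Hill's estimator without covariates. Drees, de Haan, & Resnick (2000) studied the time that its plot spends near the true value. Drees et al. (2020) analyzed a minimum distance rule, and Bladt, Albrecher, & Beirlant (2020) minimized the expected empirical variance of trimmed Hill statistics. Optimal thresholds can be estimated by other means, such as the sequential method of Drees & Kaufmann (1998) and the bootstrap of Draisma et al. (1999). Ratios of consecutive moments go back to Danielsson, Jansen, & de Vries (1996), and smoothing of the moment plot to Resnick & Stărică (1999). Our balance between small ball probabilities, drift and the number of blocks follows ideas of Csörgő & Révész (1979) and Csáki (1980).

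Section 2 gives the assumptions and the results. Two families of examples are worked out in Section 3, and Section 4 contains the proofs.

## 2 THE DATA DRIVEN ESTIMATORS AND ASYMPTOTIC PROPERTIES

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathbb R^p\times(0,\infty)$, where $X$ has density $g$. The conditional distribution function is $F(\cdot;x)$, with tail quantile function $U(\cdot;x)$. The point $x$ is fixed and is mostly dropped from the notation.

Let $K$ be a bounded density supported in the unit ball, whose volume is $v_p$, and put $\sigma^2:=v_p\|K\|_2^2$. Let $h_n\to0$ be deterministic, let $n^*$ be the number of $X_i$ in the ball $B(x,h_n)$, and suppose that $\nu:=\mathbb En^*\to\infty$. With $\omega_k$ the $(k+1)$-th largest response in this ball, set

$$T_k^{(l)}:=\frac1{nh_n^p}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)(\ln Y_i-\ln\omega_k)^l\,\mathbf 1\{Y_i>\omega_k\},\qquad R_l:=\frac{T_k^{(l)}}{lT_k^{(l-1)}},$$

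and

$$\widehat\gamma^{(j)}_k:=R_j+\frac{R_{j+1}-R_j}{(j+1)R_{j+1}-jR_j},\qquad j=1,2.\tag{1}$$

For $j=1$ this is estimator (5) of Goegebeur, Guillou, & Osmann (2014), with a common kernel. For $j=2$ the statistic $T_k^{(0)}$ is not used.

Their selection rule takes $k_{\max}:=\lfloor n^*/2\rfloor$ and cuts $5,\dots,k_{\max}$ into consecutive blocks of length $m:=\lfloor\sqrt{k_{\max}}\rfloor$. We discard an incomplete last block, and any block containing an undefined estimate. The block on which (1) has the smallest standard deviation is selected. We write $\widehat k$ for its first index and $\widehat\gamma^{(j)}$ for its median.

Put $\gamma_+:=\max(\gamma,0)$, $a:=\max(-\gamma,0)$, $Q(u):=\ln U(1/u;x)$ and $q(u):=-uQ'(u)$. Our tail condition is a von Mises condition with a power rate.

**Assumption $(\mathcal R_b)$** *The function $q$ is positive and continuously differentiable on $(0,1)$, and for some $b>0$, as $u\to0$,*
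$$q(u)=\gamma_++O(u^b),\qquad uq'(u)/q(u)=a+O(u^b).$$

This places $F(\cdot;x)$ in the max-domain of attraction with index $\gamma$. It forces $\gamma\ne0$, and $b\le|\gamma|$ if $\gamma<0$.

Next, let $\mathbb P_n$ be the law of $((x-X)/h_n,Y)$ given $X\in B(x,h_n)$. Let $\mathbb P_\infty$ be the product of the uniform law on the unit ball and $F(\cdot;x)$, and let $d_H$ denote the Hellinger distance.

**Assumption $(\mathcal H)$** $\ \nu\,d_H^2(\mathbb P_n,\mathbb P_\infty)\to0$.

This holds if $g(x)>0$, if $g$ and $z\mapsto F(\cdot;z)$ are Hölder of order $\eta$, the latter for $d_H$, and if $nh_n^{p+2\eta}\to0$. It is an analogue of the undersmoothing conditions of Goegebeur, Guillou, & Osmann (2014), imposed at the lowest threshold that the rule examines.

The population counterparts of our statistics are
$$\mu_l(u):=\int_0^1(Q(us)-Q(u))^l\,ds,\qquad r_l:=\frac{\mu_l}{l\mu_{l-1}},\qquad y_l:=\frac{\mu_l}{q^l}.$$
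The *population plot* $\Gamma_j(u)$ is (1) with $r_l(u)$ in place of $R_l$.

**Lemma 1** *Assume $(\mathcal R_b)$ and put $y_l(0):=l!/\prod_{i=1}^l(1+ia)$. On $(0,3/4]$, each of*
$$y_l-y_l(0),\quad uy_l',\quad uq',\quad\Gamma_j-\gamma,\quad u\Gamma_j',\quad u^2\Gamma_j'',\quad u^2r_2''$$
*is $O(u^b)$. Moreover $ur_1'=q-r_1$, $ur_l'=q(1-r_l/r_{l-1})$ for $l\ge2$, and*
$$u\Gamma_j'=ur_j'\Big(1-\frac{r_{j+1}}{D_j^2}\Big)+\frac{q(r_j-r_{j+1})}{D_j^2},\qquad D_j:=(j+1)r_{j+1}-jr_j>0.\tag{2}$$

The last assumption says that $b$ is the exact order of the bias, and that the population plot has no flat point which could attract the rule.

**Assumption $(\mathcal M_j)$** *$\Gamma_j'$ has no zero in $(0,1/2]$, and $u\Gamma_j'(u)\sim cu^b$ as $u\to0$, for some $c\neq0$.*

If $b<1$, the set $M_j$ of minimizers of $|\Gamma_j'|$ on $(0,1/2]$ is compact and nonempty. By strict monotonicity, $\gamma\notin\Gamma_j(M_j)$. We say that the rule *stays in the bulk* if
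$$\operatorname{dist}(\widehat k/\nu,M_j)\xrightarrow{\mathbb P}0\quad\text{and}\quad\operatorname{dist}(\widehat\gamma^{(j)},\Gamma_j(M_j))\xrightarrow{\mathbb P}0.$$
In that case the estimator is inconsistent.

Our first result is the lower bound. It involves the first coordinate of the vector $V$ in Theorem 2 of Goegebeur, Guillou, & Osmann (2014), namely
$$V_0:=\begin{cases}1-\gamma,&\gamma>0,\\(1-\gamma)(1-2\gamma),&\gamma<0.\end{cases}$$

**Theorem 1** *Let $j=1$ and $\gamma\ne1$. Assume $(\mathcal R_b)$, $(\mathcal H)$ and $(\mathcal M_1)$. If $b>1$, then $\widehat k=\nu^{1-1/(4b)+o_{\mathbb P}(1)}$ and*
$$\frac{\nu^{1/4}}{\sqrt{\ln\nu}}\big(\widehat\gamma^{(1)}-\gamma\big)\xrightarrow{\mathbb P}\operatorname{sgn}(c)\,2^{1/4}\sigma|V_0|\sqrt{\frac{2b-1}{2b^3(b+1)}}.$$
*If $b<1$, the rule stays in the bulk.*

Thus the exponent does not exceed $1/4$, however large $b$ is. In both cases $\widehat k^{1/2}|\widehat\gamma^{(1)}-\gamma|\to\infty$ in probability, so a normal confidence interval computed at the selected threshold has coverage tending to zero.

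To describe what happens when $V_0=0$, let $\Lambda(s):=\int_s^1v^{a-1}dv$ and $P_l:=\Lambda^l/y_l(0)$. The influence function of (1) is
$$\psi:=\gamma_+(P_j-P_{j-1})+(1+ja)(1+(j+1)a)(P_{j+1}-2P_j+P_{j-1}).\tag{3}$$
It is a polynomial in $\Lambda$. Its constant term $\psi(1)$ equals $V_0$ for $j=1$ and $0$ for $j=2$. We speak of the *rough case* when $\psi(1)\ne0$, and of the *smooth case* when $\psi(1)=0$, that is, when $j=2$ or $\gamma=1$.

In the smooth case, let $\beta$ be the coefficient of $\Lambda$ in $\psi$. For $j=1$ it is $-1$, and for $j=2$ it is $(1+a)\{(1+2a)(1+3a)-\gamma_+\}$. Hence $\beta\neq0$ unless $j=2$ and $\gamma=1$, in which case $\psi=\Lambda^3/6-\Lambda^2/2$. For a standard Brownian motion $W$, define
$$\Theta(z):=\operatorname{sgn}(c)\frac{z^b}b+\frac1z\int_0^z\psi(s/z)\,dW(s),\qquad z>0.$$

**Lemma 2** *In the smooth case the following hold almost surely. The process $\Theta$ is continuously differentiable, $\Theta'$ takes both signs in every interval $(0,\varepsilon)$, and $z^{1-b}\Theta'(z)\to\operatorname{sgn}(c)$ as $z\to\infty$. Consequently*
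$$\tau:=\sup\{z:\Theta'(z)=0\}\in(0,\infty).$$
*If $\beta\ne0$, then $\Theta'$ takes both signs in every neighborhood of $\tau$.*

Bias and standard deviation are balanced at
$$k_0:=(\sigma/|c|)^{2/(2b+1)}\nu^{2b/(2b+1)}.$$

**Theorem 2** *Let either $j=1$ and $\gamma=1$, or $j=2$ and $\gamma\ne1$. Assume $(\mathcal R_b)$, $(\mathcal H)$ and $(\mathcal M_j)$. If $b>5/6$, then*
$$\Big(\frac{\widehat k}{k_0},\ \frac{\sqrt{k_0}}\sigma\big(\widehat\gamma^{(j)}-\gamma\big)\Big)\xrightarrow{D}\big(\tau,\Theta(\tau)\big).$$
*If $b<5/6$, the rule stays in the bulk.*

On these plots the rule finds the last turning point, and so reaches the right order of $k$ without an estimate of $b$ or $c$. With $j=2$ the rate holds whether or not $\gamma=1$.

**Theorem 3** *Assume $(\mathcal R_b)$ with $b>5/6$, $(\mathcal H)$ and $(\mathcal M_2)$. Then $\widehat\gamma^{(2)}-\gamma=O_{\mathbb P}(\nu^{-b/(2b+1)})$.*

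At a deterministic threshold the change of moments costs a constant factor. For $\gamma>0$, the variance factor $\int_0^1\psi^2$ rises from $1+\gamma^2$ to $2(1+\gamma+\gamma^2)$.

We do not treat $\gamma=0$, the boundary values $b=1$ in Theorem 1 and $b=5/6$ in Theorem 2, or a cross validated bandwidth.

## 3 EXAMPLES

**The Burr distribution.** Let $X$ be uniform on $(0,1)$, let $x\in(0,1)$, and let
$$1-F(y;z)=(1+y^{2/\gamma(z)})^{-1/2},$$
where $\gamma(\cdot)$ is positive and Lipschitz, and $\gamma=\gamma(x)\in[1,3/2]$. Take the biquadratic kernel, for which $\sigma^2=10/7$. Let $\nu=2nh_n\to\infty$ and $nh_n^3\to0$. The laws of $\ln Y$ form a scale family with finite Fisher information, so $(\mathcal H)$ holds. Since $q(u)=\gamma/(1-u^2)$, Assumption $(\mathcal R_b)$ holds with $b=2$.

We check $(\mathcal M_1)$ and $(\mathcal M_2)$. By the identity $(u\mu_l)'=lq\mu_{l-1}$, the function $r_1$ is the average of $q$ over $(0,u)$, and $r_{l+1}$ is a weighted average of $r_l$. Hence, on $(0,1/2]$,
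$$1\le\gamma<r_3<r_2<r_1<q\le2,\qquad r_1\le\gamma\ln3.$$
Put $e:=r_j-r_{j+1}>0$. Then $D_j=r_{j+1}-je$, so that $D_j^2-r_{j+1}>-2jr_{j+1}e$. Now (2) gives
$$D_1^2u\Gamma_1'>e\{q-2r_1(q-r_1)\}\ge e(q-q^2/2)\ge0,\qquad D_2^2u\Gamma_2'>qe\{1-4(r_1-\gamma)\}>0.$$
Also $r_l-\gamma\sim3^{-l}\gamma u^2$, so (2) yields $c=2(3\gamma-2)/3^{j+1}$.

For $1<\gamma\le3/2$, Theorem 1 therefore gives
$$\widehat\gamma^{(1)}-\gamma=\Big(\frac{2^{1/4}\sqrt{10/7}}4(\gamma-1)+o_{\mathbb P}(1)\Big)\frac{\sqrt{\ln\nu}}{\nu^{1/4}}.$$
At $\gamma=1$ the same estimator has error $O_{\mathbb P}(\nu^{-2/5})$. The estimator $\widehat\gamma^{(2)}$ has error $O_{\mathbb P}(\nu^{-2/5})$ at every $\gamma\in[1,3/2]$.

**A short tail.** Let $\gamma<0$ and $Q(u)=-u^a/a$, and assume $(\mathcal H)$. Then $\Gamma_j(u)=\gamma+u^a/(1+ja)$, so the other assumptions hold with $b=|\gamma|$. For $\gamma<-1$ the exact rate of Theorem 1 applies. For $-1<\gamma<-5/6$, the estimator $\widehat\gamma^{(1)}$ is inconsistent, whereas $\widehat\gamma^{(2)}$ attains the rate $\nu^{-b/(2b+1)}$.

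## 4 PROOFS

We write $\Gamma:=\Gamma_j$ and $L:=\ln\nu$. The letters $C,c'$ denote positive constants. The symbol $\widetilde O$ denotes a uniform bound up to a constant and a fixed power of $L$, and "w.h.p." means with probability tending to one.

### 4.1 Proof of Lemma 1

Integrating $(\mathcal R_b)$ gives $q(u)=q_0u^a(1+O(u^b))$ with $q_0>0$. Hence
$$q(v)/q(u)=(v/u)^a(1+O(u^b)),\qquad0<v\le u\le3/4.\tag{4}$$
Either $a=0$ or $q=O(u^b)$, so $uq'=O(u^b)$. Differentiating $u\mu_l(u)=\int_0^u(Q(v)-Q(u))^ldv$ gives $(u\mu_l)'=lq\mu_{l-1}$. This proves the formulas for $r_l'$, and also
$$uy_l(u)=l\int_0^uy_{l-1}(v)\Big(\frac{q(v)}{q(u)}\Big)^ldv,\qquad uy_l'=ly_{l-1}-\Big(1+l\frac{uq'}q\Big)y_l.\tag{5}$$
The bounds on $y_l$ and $y_l'$ follow by induction from $y_0=1$.

Put $q(0):=\gamma_+$. Call a function $\varphi(q,y_0,\dots,y_3)$ *regular* if it is $C^2$ near the compact curve $\{(q(u),y(u)):0\le u\le3/4\}$. Write $\bar\varphi(u)$ for its value on the curve, and $\varphi_l(u)$ for its partial derivative in $y_l$ there. Then $\bar\varphi-\bar\varphi(0)$, $\varphi_l-\varphi_l(0)$ and $u\bar\varphi'$ are all $O(u^b)$.

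We have $\Gamma=\bar f$, where
$$f(q,y):=q\tilde r_j+\frac{\tilde r_{j+1}-\tilde r_j}{(j+1)\tilde r_{j+1}-j\tilde r_j},\qquad\tilde r_l:=\frac{y_l}{ly_{l-1}}.$$
The denominator is positive on the curve by the strict Cauchy–Schwarz inequality. This includes $u=0$, because $y_l(0)=\int_0^1\Lambda^l$. So $f$ is regular, and $\tilde r_l(0)=1/(1+la)$ gives $\bar f(0)=\gamma$. The chain rule gives (2). That formula and the one for $r_2'$ show that $u\Gamma'$ and $ur_2'$ are again of the form $\bar\varphi$ with $\varphi$ regular. This proves the bounds on the second derivatives. ∎

Differentiating $f$ also shows that (3) equals $\sum_lf_l(0)\Lambda^l$.

### 4.2 Proof of Lemma 2

Let $Z_l(t):=t^{-1}\int_0^t\Lambda(s/t)^ldW(s)$ and $Z:=\sum_lf_l(0)Z_l$, so that $\Theta(z)=\operatorname{sgn}(c)z^b/b+Z(z)$. We have $Z_0(t)=W(t)/t$. For $l\ge1$, the stochastic Fubini theorem gives
$$tZ_l(t)=l\int_0^tZ_{l-1}(s)(s/t)^{al}ds,\qquad tZ_l'=lZ_{l-1}-(1+la)Z_l.\tag{6}$$
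In the smooth case $f_0(0)=0$ and $f_1(0)=\beta$. Thus $Z$ is $C^1$, and
$$t^2Z'(t)=\beta W(t)+\text{a linear combination of }tZ_1(t),\ tZ_2(t),\ tZ_3(t).\tag{7}$$
By (6), $Z_l(t)\to0$ as $t\to\infty$, which gives the limit at infinity.

The variable $z\Theta'(z)$ is normal, with mean $\pm z^b$ and variance proportional to $1/z$. Each sign therefore has probability tending to $1/2$ as $z\to0$. By Blumenthal's zero–one law, both signs occur arbitrarily close to $0$.

Finally let $\beta\ne0$, and let $s>0$ be rational. The first zero of $\Theta'$ in $[s,\infty)$ is a stopping time. By (7), $z^2\Theta'(z)-\beta W(z)$ is $C^1$. The law of the iterated logarithm then shows that $\Theta'$ takes both signs immediately after this zero, whenever the zero exists. For $s<\tau$ it lies in $[s,\tau]$, and we let $s\uparrow\tau$. ∎

### 4.3 Auxiliary results

**Reduction to a Poisson process.** The total variation distance between the binomial law of $n^*$ and the Poisson law with mean $\nu$ is at most $\nu/n\to0$ (Barbour & Hall, 1984). For $N\le2\nu$, the total variation distance between $\mathbb P_n^{\otimes N}$ and $\mathbb P_\infty^{\otimes N}$ is $O(\sqrt\nu\,d_H)\to0$.

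We may therefore assume that the local log-responses are $Q(G_i/\nu)$, for $G_i<\nu$, where $G_1<G_2<\cdots$ is a unit Poisson process and $G_0:=0$. The kernel weights, multiplied by $v_p$, are then i.i.d. bounded marks $w_i$, independent of the $G_i$, with $\mathbb Ew_i=1$ and $\mathbb Ew_i^2=\sigma^2$. From now on $u=t/\nu$. Set
$$S_l(t):=\sum_{G_i<t}w_i\{Q(G_i/\nu)-Q(u)\}^l,\qquad\widehat y_l(t):=\frac{S_l(t)}{tq(u)^l},\qquad\widehat\varphi(t):=\varphi(q(u),\widehat y(t)).$$
With $\theta:=\widehat f$ we have $\widehat\gamma_k^{(j)}=\theta(G_{k+1})$.

Centered partial sums of i.i.d. variables with a finite exponential moment can be coupled with a Brownian motion, with error $O(\ln N)$ almost surely after $N$ steps (Komlós, Major, & Tusnády, 1976). Apply this to the unit increments of $S_0$, and use Gaussian and Bernstein bounds. W.h.p., for all $t,t'\le\nu$ and all integers $0\le k<k'\le\nu$,
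$$\begin{gathered}S_0(t)=t+\sigma W(t)+\widetilde O(1),\qquad|W(t')-W(t)|\le L\sqrt{1+|t'-t|},\\G_{k'}-G_k=k'-k+\widetilde O(\sqrt{k'-k}).\end{gathered}\tag{8}$$
Also, w.h.p., $n^*=\nu+\widetilde O(\sqrt\nu)$, and $S_0(t)+|W(t)|=\widetilde O(t^{1/3})$ for $t\le1$. All pathwise estimates below are made on these events.

Since $m-\sqrt{\nu/2}=O_{\mathbb P}(1)$, a union bound over finitely many values allows us to treat $m$ as deterministic, with $m=\sqrt{\nu/2}+O(1)$. This is legitimate because each conclusion below is proved as a statement in probability on the same space, relative to quantities that do not depend on $m$.

**Lemma 3** *Let $\varphi$ be regular. Uniformly for $t,t'\in[\nu^{1/4},3\nu/4]$ with $|t'-t|\le\ell$ and $1\le\ell\le t/2$, we have $Z_l(t)=\widetilde O(t^{-1/2})$ and*
$$\widehat\varphi(t)=\bar\varphi(u)+\sigma\sum_l\varphi_l(0)Z_l(t)+\widetilde O(t^{-1}+u^bt^{-1/2}),\tag{9}$$
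$$\widehat\varphi(t')-\widehat\varphi(t)=\bar\varphi(t'/\nu)-\bar\varphi(u)+\frac{\varphi_0(u)}t\{\sigma W(t')-\sigma W(t)+\widetilde O(1)\}+\widetilde O(\ell t^{-3/2}).\tag{10}$$
*If $\varphi$ does not depend on $y_0$, then $\widehat\varphi$ is absolutely continuous and, almost everywhere,*
$$t\widehat\varphi'(t)=u\bar\varphi'(u)+\sigma\sum_{l\ge1}\varphi_l(0)\,tZ_l'(t)+\widetilde O(t^{-1}+u^bt^{-1/2}).\tag{11}$$

*Proof.* Put $e_l:=\widehat y_l-y_l$. For $l\ge1$ we have $tS_l'=lqS_{l-1}$. Hence, as in (5),
$$te_l(t)=l\int_0^te_{l-1}(s)\Big(\frac{q(s/\nu)}{q(u)}\Big)^lds,\qquad te_l'=le_{l-1}-\Big(1+l\frac{uq'}q\Big)e_l.$$
Compare this with (6), using (4) and (8). By induction on $l$, both $e_l$ and $Z_l$ are $\widetilde O(t^{-2/3})$ for $t\le1$ and $\widetilde O(t^{-1/2})$ for $t\ge1$. A second induction gives, for $t\ge1$,
$$e_l-\sigma Z_l=\widetilde O(t^{-1}+u^bt^{-1/2}).$$
The differential equations give the same bound for $te_l'-\sigma tZ_l'$ when $l\ge1$. Taylor's formula now yields (9). The chain rule yields (11), because $uq'$ and $uy_l'$ are $O(u^b)$.

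For (10), write $\widehat\varphi-\bar\varphi=\sum_l\alpha_le_l$, where $\alpha_l:=\int_0^1\partial_{y_l}\varphi(q,y+\lambda e)\,d\lambda$. Between $t$ and $t'$, each $e_l$ with $l\ge1$ changes by $\widetilde O(\ell t^{-3/2})$. The function $e_0$ changes by
$$t^{-1}\{\sigma W(t')-\sigma W(t)+\widetilde O(1)\}+\widetilde O(\ell t^{-3/2})=\widetilde O(\sqrt\ell/t).$$
Each $\alpha_l$ changes by $\widetilde O(\ell/t)$, and $\alpha_0(t)=\varphi_0(u)+\widetilde O(t^{-1/2})$. Combining these estimates proves (10). ∎

**Three ranges of blocks.** Block $i\ge0$ consists of the values $\theta(G_{t_i+r})$, $1\le r\le m$, where $t_i:=5+im$. Let $s_i$ be their standard deviation, with divisor $m$. Put
$$t^+:=\begin{cases}L^A\nu^{1-1/(4b)}&\text{in the rough case},\\L^A\nu^{2b/(2b+1)}&\text{in the smooth case},\end{cases}$$
where $A\ge1$ is a large constant. Fix $0<\delta<\min(1/40,b/20)$. If $b>1/2$, take $\delta$ so small that $m\nu^{2\delta}\le t^+/L^A$ for large $\nu$.

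A block is *early* if $t_i<m\nu^\delta$, *middle* if $m\nu^\delta\le t_i\le t^+$, and *late* otherwise. There are no middle blocks when $b\le1/2$. On middle blocks, each of $m/t_i$, $\sqrt{t_i}/m$ and $t_i/\nu$ is bounded by a negative power of $\nu$. We write $\delta'$ for a sufficiently small positive constant.

**Lemma 4** *W.h.p., uniformly over late blocks,*
$$s_i=(1+o(1))\frac{m|\Gamma'(t_i/\nu)|}{\sqrt{12}\,\nu}\asymp\frac m{t_i}\Big(\frac{t_i}\nu\Big)^b,\tag{12}$$
*and no early block is selected. If $b<1$ and w.h.p. every middle block has $s_i\ge\nu^{-1/2+\delta'}$, then the rule stays in the bulk.*

*Proof.* By $(\mathcal M_j)$ and continuity, $|\Gamma'(u)|\asymp u^{b-1}$ up to a point slightly beyond $1/2$. Apply (10) from the point $G_{t_i}$ with $\ell=2m$, and use (8) and the bound on $\Gamma''$. With $u=t_i/\nu$,
$$\theta(G_{t_i+r})-\theta(G_{t_i})=\frac{\Gamma'(u)}\nu(r+o(m))+\widetilde O\Big(\frac{(|\psi(1)|+u^b)\sqrt m}{t_i}+\frac m{t_i^{3/2}}\Big).$$
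The power of $L$ in this bound does not depend on $A$. On late blocks, $u^b\sqrt m\ge c'L^{Ab}$ in the rough case, and $u^b\sqrt{t_i}\ge c'L^{Ab}$ in both cases. For large $A$ the remainder is thus $o(mu^b/t_i)$, which proves (12). In particular, the last block has $s_i\asymp\nu^{-1/2}$.

For the early blocks, note that $\psi$ vanishes at $1$ to order at most two. Choose $\eta_0\in(0,1/4]$ such that on $[1-\eta_0,1)$ the function $\psi$ has constant sign and $|\psi(s)|\ge c'(1-s)^2$. Put $m_0:=\lfloor\eta_0m\rfloor$. Let $\Delta_i$ be the mean of the last $m_0$ values in block $i$, minus the mean of the preceding $m_0$ values. Then $|\Delta_i|\le Cs_i$. At the integers $t$ involved, (8)–(10) give
$$\theta(G_t)=\Gamma(t/\nu)+\sigma Z(t)+\widetilde O(\nu^{-3/8}+\nu^{-1/4-b/4}).$$
So $\Delta_i$ equals a normal variable up to $o(\nu^{-1/4-5\delta})$.

In the Wiener integral that represents this variable, consider $s\in(t_{i+1}-m_0,t_{i+1}-m_0/2)$. There the integrand is $\sigma m_0^{-1}\sum_{s<t\le t_{i+1}}t^{-1}\psi(s/t)$, whose modulus is at least $c'm^2/t_{i+1}^3$. The variance is therefore at least $c'm^5/t_{i+1}^6\ge c'\nu^{-1/2-6\delta}$. Hence the normal variable has modulus below $2\nu^{-1/4-5\delta}$ with probability $O(\nu^{-2\delta})$. There are $O(\nu^\delta)$ early blocks. W.h.p. they all have $s_i\ge c'\nu^{-1/4-5\delta}$, and they lose to the last block.

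Under the final hypothesis of the lemma, a late block is selected w.h.p. The points $t_i/\nu$ of late blocks become dense in $(0,1/2]$, and $|\Gamma'|\to\infty$ at $0$. The conclusion follows from (12) and (9). ∎

For a function $\phi$ on $[0,1]$, put $\operatorname{sd}(\phi):=\|\phi-\int_0^1\phi\|_2$. This seminorm is bounded by the supremum norm. Let $\iota(s):=s$ and $I(s):=\int_0^sW$. We use the small ball asymptotics
$$\ln\mathbb P(\|W\|_2\le\varepsilon)\sim-\tfrac18\varepsilon^{-2},\qquad\ln\mathbb P(\|I\|_2\le\varepsilon)\sim-\tfrac38\varepsilon^{-2/3},\qquad\varepsilon\to0,\tag{13}$$
for which see Chen & Li (2003).

**Lemma 5** *As $\varepsilon\to0$, uniformly in $d\in\mathbb R$,*
$$\ln\mathbb P\big(\operatorname{sd}(d\iota+W)^2\le\varepsilon\big)=-(1+o(1))\Big(\frac1{8\varepsilon}+\frac{d^2}2\Big),\tag{14}$$
$$\ln\mathbb P\big(\operatorname{sd}(d\iota+I)\le\varepsilon\big)\le-\big(\tfrac38+o(1)\big)\varepsilon^{-2/3}.\tag{15}$$

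*Proof.* By the Cameron–Martin formula and symmetry,
$$\mathbb P(\|d\iota+W\|_2^2\le\varepsilon)\ge e^{-d^2/2}\,\mathbb P(\|W\|_2^2\le\varepsilon).$$
This gives the lower bound in (14). For the upper bound, a cosine expansion gives $\operatorname{sd}(d\iota+W)^2=\sum_{l\ge1}(N_l+da_l)^2/(\pi l)^2$. Here the $N_l$ are independent standard normal variables, and $a_l:=\int_0^1\sqrt2\sin(\pi ls)ds$ satisfies $\sum a_l^2=1$. Hence
$$\mathbb Ee^{-\lambda^2\operatorname{sd}(d\iota+W)^2/2}=\Big(\frac\lambda{\sinh\lambda}\Big)^{1/2}\exp\Big(-\frac{d^2}2\sum_l\frac{a_l^2\lambda^2}{\lambda^2+\pi^2l^2}\Big).$$
Markov's inequality with $\lambda=1/(2\varepsilon)$ completes the proof of (14).

For (15), note that $|\int_0^1I|\le1/\varepsilon$ except with probability at most $2e^{-1/(2\varepsilon^2)}$. Approximate $\int_0^1I$ on a grid of mesh $\varepsilon^2$. A translate of a centered ball has no larger centered Gaussian measure than the ball itself (Anderson, 1955). The remaining probability is thus at most $3\varepsilon^{-3}\mathbb P(\|I\|_2\le\varepsilon+\varepsilon^2)$, and (13) applies. ∎

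Finally, put $W_i(s):=m^{-1/2}\{W(t_i+ms)-W(t_i)\}$ and $I_i(s):=\int_0^sW_i$. On $[0,1]$ the $W_i$ are independent Brownian motions. On middle blocks, (8) gives
$$(G_{t_i+r}-t_i)/m=r/m+\widetilde O(\sqrt{t_i}/m).\tag{16}$$

### 4.4 Proof of Theorem 1

For a middle block, put $u=t_i/\nu$ and $d_i:=\sqrt m\,u\Gamma'(u)/(\sigma V_0)$, so that $d_i=\widetilde O(1)$. By (10) and Lemma 1, for $|s|\le2$,
$$\theta(t_i+ms)-\theta(t_i)=\frac{\sigma V_0\sqrt m}{t_i}\{d_is+W_i(s)+O(\nu^{-\delta'})\}.$$
By (16) and (8), the same expansion holds for the step function that equals $\theta(G_{t_i+r})-\theta(t_i)$ on $((r-1)/m,r/m]$.

Let $E_i:=\operatorname{sd}(d_i\iota+W_i)^2$. By (14) and a union bound, w.h.p. all $E_i$ are at least $1/(16L)$. Hence, uniformly over middle blocks,
$$s_i^2=(1+o(1))\,\sigma^2V_0^2\,mE_i/t_i^2.\tag{17}$$
If $b<1$, this gives $s_i\ge\nu^{-3/4+1/(4b)+o(1)}$, and Lemma 4 finishes the proof.

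Now let $b>1$. Put $\kappa:=(2b-1)L/(4b)$, and define $k_*$ by
$$|c|(k_*/\nu)^b=\sigma|V_0|\sqrt{2\kappa}\,(\nu/2)^{-1/4}.$$
Then $k_*/m=e^{\kappa(1+o(1))}$. With $z_i:=t_i/k_*$, we have $d_i^2/2=\kappa z_i^{2b}(1+o(1))$ uniformly over middle blocks. By (17), these blocks are ranked, up to factors $1+o(1)$, by the scores $E_i^*:=8\kappa E_i/z_i^2$. For fixed $v,T>0$, (14) gives, uniformly for $z_i\le T$,
$$\ln\mathbb P(E_i^*\le v)=-(1+o(1))\,\kappa\Big(\frac1{vz_i^2}+z_i^{2b}\Big).\tag{18}$$

The function $z^2(1-z^{2b})$ has a unique positive maximizer $z_0$, given by $z_0^{2b}=1/(b+1)$. Call its maximum $1/v_0$. Then $1/(v_0z^2)+z^{2b}\ge1$, with equality only at $z_0$, and the left side tends to infinity at $0$ and at $\infty$. Given $\eta>0$, we can therefore choose $v_2>v_1>v_0$ such that
$$\inf_{|z-z_0|\ge\eta}\Big(\frac1{v_2z^2}+z^{2b}\Big)>1>\frac1{v_1z_0^2}+z_0^{2b}.$$
A small fixed neighborhood of $z_0$ contains $e^{\kappa(1+o(1))}$ of the points $z_i$, and their scores are independent. By (18), w.h.p. one of these scores is at most $v_1$. By (18) and a union bound, w.h.p. all scores with $|z_i-z_0|\ge\eta$ and $z_i\le T$ exceed $v_2$.

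It remains to exclude larger $z_i$. W.h.p. $\max_i\|W_i\|_2\le C\sqrt\kappa$. If $T$ is large, every middle block with $z_i>T$ then has $E_i\ge d_i^2/16$, so that $E_i^*\ge c'\kappa^2z_i^{2b-2}\to\infty$. By (12) and $b>1$, late blocks have $s_i\ge c'\sqrt m\,\nu^{-1+1/(4b)}$. This is of larger order than the value $\sqrt m/(k_*\sqrt\kappa)$ attained near $z_0$.

We conclude that $\widehat k/k_*\to z_0$ in probability. By (9) and $\Gamma(u)-\gamma\sim cu^b/b$, every estimate in the selected block equals
$$\gamma+(1+o_{\mathbb P}(1))\frac cb\Big(\frac{z_0k_*}\nu\Big)^b+\widetilde O(k_*^{-1/2}).$$
The last term is $o(\nu^{-1/4})$. Substituting $z_0$, $k_*$ and $\kappa$ gives the stated constant. ∎

### 4.5 Proof of Theorem 2

Steps 1 and 2 hold in every smooth case, including $\beta=0$. By Lemma 4 we may assume that $b>1/2$. Then $J:=k_0/m$ grows like a positive power of $\nu$.

*Step 1: a differentiable approximation.* For $t\le2t^+$ we have $u^b=\widetilde O(t^{-1/2})$. If $j=2$, then $f$ does not depend on $y_0$, and we put $\Gamma^\circ:=\Gamma$. If $j=1$ and $\gamma=1$, we put $\Gamma^\circ:=r_2$ and use the identity
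$$R_1+\frac{R_2-R_1}{2R_2-R_1}=R_2+(R_2-R_1)\Big(\frac1{2R_2-R_1}-1\Big).$$
Here $R_2$ does not depend on $y_0$. The two factors of the product are regular, and both vanish at the point $u=0$ of the curve. So $R_2$ has the same gradient there as $f$, and $u\Gamma^{\circ\prime}=u\Gamma'+O(u^{2b})\sim cu^b$. By (9) and (10), for $m\nu^\delta\le t\le2t^+$ each factor is $\widetilde O(t^{-1/2})$ and changes by $\widetilde O(\sqrt m/t)$ over a distance $2m$.

Set $\theta^*(t):=\Gamma^\circ(t/\nu)+\sigma Z(t)$. Integrating (11), we obtain for middle blocks and $|t-t_i|\le2m$
$$\theta(t)-\theta(t_i)=\theta^*(t)-\theta^*(t_i)+\widetilde O\big(mt_i^{-2}+\mathbf 1\{j=1\}\sqrt m\,t_i^{-3/2}\big).\tag{19}$$

Let $\Theta_n$ and $\tau_n$ be defined from the Brownian motion $k_0^{-1/2}W(k_0\,\cdot)$. Their joint law is that of $(\Theta,\tau)$. Since $|c|(k_0/\nu)^b=\sigma k_0^{-1/2}$,
$$\sigma^{-1}k_0^{3/2}\theta^{*\prime}(k_0z)=\Theta_n'(z)+o(z^{b-1})\quad\text{uniformly for }z\le2t^+/k_0,\tag{20}$$
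with a deterministic remainder. By (9), uniformly on compact subsets of $(0,\infty)$,
$$\sigma^{-1}\sqrt{k_0}\,\{\theta(k_0z)-\gamma\}-\Theta_n(z)\xrightarrow{\mathbb P}0.\tag{21}$$

*Step 2: blocks beyond the last stationary point.* Let $b>5/6$ and $\eta>0$. We claim that, w.h.p., all late blocks and all middle blocks with $t_i\ge(1+\eta)\tau_nk_0$ satisfy
$$s_i\ge\nu^{\delta'}m^{3/2}k_0^{-2}.\tag{22}$$
By Lemma 2, the infimum of $z^{1-b}|\Theta_n'(z)|$ over $z\ge(1+\eta/2)\tau_n$ is positive, and its law does not depend on $n$. So (20) gives $|\theta^{*\prime}|\ge L^{-C}k_0^{-3/2}$ within distance $2m$ of these middle blocks, w.h.p. By (19) and (16), they have
$$s_i\ge c'L^{-C}mk_0^{-3/2}=c'L^{-C}\sqrt J\,m^{3/2}k_0^{-2}.$$
By (12), late blocks have $s_i\ge c'\min(L^{-A}mk_0^{-3/2},\,m/\nu)$. Finally,
$$\frac{m/\nu}{m^{3/2}k_0^{-2}}\asymp\nu^{4b/(2b+1)-5/4},\tag{23}$$
and this exponent is positive exactly when $b>5/6$. This proves (22).

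*Step 3: a lower bound on all middle blocks.* From now on $\beta\ne0$. Put
$$\xi(t):=\frac{t^2\theta^{*\prime}(t)}{\sigma\beta},\qquad\zeta_i:=\frac{\xi(t_i)}{\sqrt m}.$$
By (6), (7) and Lemma 1, the process $\xi-W$ is $C^1$ and adapted to the filtration of $W$. Its derivative is $\widetilde O(t^{-1/2})$ on $[m,2t^+]$. Integrate $\theta^{*\prime}=\sigma\beta\xi/t^2$ over a block, and use (19) and (16). This gives
$$s_i=\sigma|\beta|\frac{m^{3/2}}{t_i^2}H_i,\qquad H_i=\operatorname{sd}(\zeta_i\iota+I_i)+O\big(\nu^{-\delta'}(1+|\zeta_i|)\big).\tag{24}$$

Define $\varepsilon_J$ by $\frac38\varepsilon_J^{-2/3}=\frac12\ln J$, and fix $\eta\in(0,1/4)$. If $|\zeta_i|>L^2$, then $H_i\ge|\zeta_i|/4$ by (8). The variable $\zeta_i$ is normal with variance proportional to $t_i/m$, and it is independent of $I_i$. By (15), the expected number of middle blocks with $|\zeta_i|\le L^2$ and $\operatorname{sd}(\zeta_i\iota+I_i)\le(1-\eta)\varepsilon_J$ is at most
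$$\sum_{t_i\le t^+}CL^2\sqrt{m/t_i}\;J^{-\frac12(1-\eta)^{-2/3}+o(1)}=J^{\frac12-\frac12(1-\eta)^{-2/3}+o(1)}\to0,$$
where the sum runs over middle blocks. Thus, w.h.p.,
$$H_i\ge(1-2\eta)\varepsilon_J\quad\text{for every middle block.}\tag{25}$$
If $b<5/6$, then (23)–(25) verify the last hypothesis of Lemma 4, and the rule stays in the bulk. For the rest of the proof, $b>5/6$.

*Step 4: the bound is attained near a zero.* Fix $s>0$, and let $\varsigma$ be the first zero of $\xi$ in $[sk_0,\infty)$, capped at $t^+/2$. We claim that, w.h.p., either $\varsigma=t^+/2$, or some middle block with $t_i\ge\varsigma$ has
$$H_i\le(1+3\eta)\varepsilon_J.\tag{26}$$

Put $\eta':=\{1-(1+\eta)^{-2/3}\}/4$ and $\ell_0:=k_0J^{-\eta'}$. On $[0,\ell_0]$, the process $\xi(\varsigma+\cdot)-\xi(\varsigma)$ is a Brownian motion plus an adapted drift. Truncating the rate of this drift at $L^Ck_0^{-1/2}$ changes nothing w.h.p. By Girsanov's theorem, the truncated drift is removed by a change of measure with Kullback–Leibler divergence at most $L^{2C}\ell_0/k_0\to0$. By Pinsker's inequality, we may therefore treat this process as a Brownian motion independent of the past at $\varsigma$.

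Suppose that $\xi(\varsigma)=0$. Let $\varsigma_0:=\varsigma$, and let $\varsigma_{r+1}$ be the first zero after $\varsigma_r+2m$. By the arcsine law, the gaps satisfy $\mathbb P(\varsigma_{r+1}-\varsigma_r>v)\le C\sqrt{m/v}$. Put $N_0:=\lceil J^{1/2-\eta'}\rceil$. Markov's inequality, applied to the gaps truncated at $\ell_0$, gives
$$\mathbb P(\varsigma_{N_0}-\varsigma\ge\ell_0)\le CN_0\sqrt{m/\ell_0}\to0.$$

For each $r<N_0$, take the first $t_i\ge\varsigma_r$. Call trial $r$ a success if
$$|\zeta_i|\le\eta\varepsilon_J\quad\text{and}\quad\Big\|m^{-1/2}\int_0^{\cdot}\{\xi(t_i+mv)-\xi(t_i)\}dv\Big\|_2\le(1+\eta)\varepsilon_J.$$
The trial is decided by time $\varsigma_{r+1}$. Given the past at $\varsigma_r$, the variable $\zeta_i$ is centered normal with variance at most one, and the second event is independent of it. By (13), the conditional probability of success is at least
$$c'\eta\varepsilon_JJ^{-\frac12(1+\eta)^{-2/3}+o(1)}=J^{-1/2+2\eta'+o(1)}.$$
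Multiplied by $N_0$, this tends to infinity, so w.h.p. some trial succeeds. The integral in the trial differs from $I_i$ by $\widetilde O(J^{-1/2})=o(\varepsilon_J)$. This proves (26).

*Step 5: conclusion.* The law of $\tau_n$ is fixed. It therefore suffices to argue on each of finitely many events $\{s<\tau_n<(1+\eta)s\}$, whose union has probability arbitrarily close to one. On such an event, $\Theta_n'$ takes both signs in $(s,(1+\eta)s)$ by Lemma 2. By (20), outside an event of vanishing probability, $\xi$ then has a zero in $(sk_0,(1+\eta)sk_0)$.

By (24) and (26), some block has
$$s_i\le(1+3\eta)\sigma|\beta|\varepsilon_J\,m^{3/2}(sk_0)^{-2}.$$
Lemma 4 and (22) show that the selected block is a middle block with $\widehat k<(1+\eta)\tau_nk_0$. By (24) and (25), it also satisfies
$$\widehat k\ge sk_0\sqrt{\frac{1-2\eta}{1+3\eta}}\ge\frac{\tau_nk_0}{1+\eta}\sqrt{\frac{1-2\eta}{1+3\eta}}.$$
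As $\eta$ is arbitrary, $\widehat k/k_0-\tau_n\to0$ in probability. All the points $G_{t_i+r}$ of the selected block equal $k_0(\tau_n+o_{\mathbb P}(1))$. Now (21) and the continuity of $\Theta$ give the joint limit. ∎

### 4.6 Proof of Theorem 3

By Theorem 2, only $\gamma=1$ remains. In this case $Z=Z_3/6-Z_2/2$. By (6), $Z$ is $C^2$, and $t^3Z''(t)$ equals $-W(t)$ plus a linear combination of the $tZ_l(t)$, $l\ge1$. By (21), it suffices to show that $\widehat k/k_0$ is tight in $(0,\infty)$.

By Lemma 2 and (20), with probability arbitrarily close to one, $\theta^{*\prime}(k_0\,\cdot)$ has a zero in a fixed compact subset of $(0,\infty)$. On such sets $\theta^{*\prime\prime}(k_0\,\cdot)=O_{\mathbb P}(k_0^{-5/2})$ uniformly. Applying (19) to the block that contains this zero gives
$$\min_is_i=O_{\mathbb P}(m^2k_0^{-5/2}).\tag{27}$$
This is smaller than the bound (22), so $\widehat k/k_0=O_{\mathbb P}(1)$.

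For the other direction, put $\chi_i:=t_i^{5/2}\theta^{*\prime}(t_i)/m$ and $\chi_i':=\sigma t_i^{5/2}Z''(t_i)/2$, so that $\chi_i'=\widetilde O(1)$. Over a middle block, $Z''$ changes by $\widetilde O(\sqrt m\,t_i^{-3})$. Taylor's formula, (19) and (16) give
$$s_i=m^2t_i^{-5/2}\big\{\operatorname{sd}(\chi_i\iota+\chi_i'\iota^2+\phi_i)+O(\nu^{-\delta'}(1+|\chi_i|))\big\},$$
where $\phi_i=\widetilde O(1)$ is a deterministic function arising from $\Gamma''$. If $|\chi_i|$ exceeds a large power of $L$, the braces are at least $|\chi_i|/4$.

The law of $(t^{3/2}Z'(t),t^{5/2}Z''(t))$ does not depend on $t$. It is nondegenerate, since the two Wiener integrands are nonzero polynomials in $\Lambda$, of which only the first vanishes at $\Lambda=0$. Hence $(\chi_i,\chi_i')$ has a density bounded by $Cm/t_i$. Moreover, the set of pairs with $\operatorname{sd}(\chi\iota+\chi'\iota^2+\phi_i)\le\varepsilon$ has diameter $O(\varepsilon)$.

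Fix $T,z>0$. The probability that some middle block with $t_i\le zk_0$ has $s_i\le Tm^2k_0^{-5/2}$ is therefore at most
$$o(1)+C\sum_{m\nu^\delta\le t_i\le zk_0}\frac m{t_i}\Big(T(t_i/k_0)^{5/2}+\nu^{-\delta'/2}\Big)^2\le CT^2z^5+o(1).$$
Take $T$ large in view of (27), and then take $z$ small. Together with Lemma 4, this proves tightness. ∎
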